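# On the Optimal Rate of Distributed Reactive Power and Storage Control in Linearized Microgrids

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper determines how fast neighbor-to-neighbor algorithms can schedule reactive power and batteries in a microgrid with voltage limits. We use the linearized model of Cortés and Martínez, in which reactive power is unconstrained and all lines have the same impedance angle $\theta\in(0,\pi/2)$. We give an algorithm whose iterates are all feasible and whose error after $k$ rounds is $O(\rho^k)$, where

$$\sinh\Big(\ln\frac1\rho\Big)=\frac{2\sqrt\kappa\,\sin\theta}{\kappa-1}$$

and $\kappa$ is a condition number of the network. The bound does not depend on the horizon, the batteries or the active constraints. If the devices may be described by arbitrary convex functions of their voltage and active power, the factor $\rho$ is exactly optimal in the worst case. For the original voltage and battery constraints, no algorithm has a worst-case factor below $\rho^2$. A variant retains the $\sqrt\kappa$ dependence when the impedance angles differ, but meets the voltage limits only asymptotically.

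KEY WORDS: Microgrid control, reactive power control, battery control, distributed optimization, communication complexity

## 1. INTRODUCTION

Batteries and inverters spread over a microgrid can reduce its energy bill and its losses while keeping voltages within limits. In predictive control, their schedules are recomputed at every sampling time. Without a central unit, this is practical only if few rounds of messages are needed. It is also desirable that the computation can be interrupted and still return a usable schedule.

Building on the linearization and feedback laws of [3, 4], Cortés and Martínez [1] formulated this scheduling problem and solved it by dual decomposition. Their main result, [1, Theorem 3.1], states that the iterates converge to the optimizer if the problem is feasible and the step size is small enough. It gives no rate, and the iterates are feasible only in the limit. Each iteration also needs a voltage prediction. The case study in [1] runs $6\times10^4$ iterations, each with 100 inner rounds. The sequel [2] treats the local constraints by projection and is faster in simulations, while its distributed implementation still relies on Jacobi overrelaxation. Related single-period problems with inverter limits are solved in [5, 6], and accelerated voltage regulation rules appear in [7].

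General optimization theory gives only partial answers. The linear rates known for dual gradient methods depend on error-bound constants of the constraint matrix [8]. The explicit rates for ADMM in [9] need a rank condition, and the optimal decentralized method of [10] is for smooth costs and equality constraints. Optimal composite gradient methods [11] do apply, in the variables of Lemma 3.1 below, and take on the order of $\sqrt\kappa/\sin\theta$ steps. However, each step multiplies by a dense impedance matrix. Doing so by Chebyshev iteration brings the total to order $\kappa/\sin\theta$ rounds, up to logarithms.

Here we solve the problem of [1] with a different algorithm, which has no inner loop and produces only feasible schedules. It needs about $\sqrt\kappa/(2\sin\theta)$ rounds, or fewer, to reduce its error bound by a factor $e$ (Theorem 3.1). We then prove lower bounds for all deterministic neighbor-to-neighbor algorithms, even with unlimited message size and computing power (Theorem 4.1). They show that our convergence factor is exactly optimal for general convex devices, and that its exponent is optimal within a factor of two for the constraints of [1]. Finally, we remove the common-angle assumption (Theorem 5.1). Like the theorem of [1], all these results concern the linearized model without reactive power limits. Proposition 4.1 shows that no uniform rate exists once such limits are allowed.

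The algorithm is a Peaceman–Rachford iteration [12] in a lifted space, written in the wave variables of circuit theory [13]. Square-root acceleration by splitting is known from [14, 15]. Optimal tuning of Peaceman–Rachford for convex minimization is studied in [9, 16]. Lower bounds on paths are standard [17], and the decay of sensitivity that underlies them is studied in [18]. To our knowledge, the new elements are the reduction of the storage problem to a sparse passive circuit, the complex tuning that gives the factor $\rho$, and the instances that show its sharpness.

Section 2 states the problem, and Section 3 presents the algorithm. Section 4 gives the lower bounds, Section 5 treats lines with different angles, and Section 6 concludes. The longer proofs are in the Appendix.

**Short List of Notations.**

- $\tau=\{1,\dots,T\}$: time slots
- $\mathcal G=\{1,\dots,n\}$, $\mathcal M$: controlled nodes and load-only nodes
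- $G$, $W=G^{-1}$: reduced Laplacian and its inverse
- $s=p+jq$: equivalent power injections at $\mathcal G$
- $\zeta=y+j\phi$: scaled voltage deviations at $\mathcal G$
- $f_l$: cost and constraints of node $l$

### 1.1. Preliminary notation

We write $\bar x$ for the conjugate and $x^{\mathsf H}$ for the conjugate transpose of $x$. We set $\langle x,z\rangle=\operatorname{Re}(x^{\mathsf H}z)$, and $\|x\|_H^2=\langle x,Hx\rangle$ for $H\succeq0$. Signals are indexed by node and time, and $x_l$ is the time profile at node $l$. Network matrices act on each time slot separately, and norms sum over all slots. The diagonal matrix with diagonal $h$ is $\mathbf d(h)$, and $\partial f$ is the convex subdifferential of $f$.

## 2. PROBLEM STATEMENT

The microgrid is a connected graph, radial or meshed, on the nodes $\{0\}\cup\mathcal G\cup\mathcal M$. Node $0$ is the connection point and has fixed voltage $U_0>0$. Line $e$ has impedance $z_e$.

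### 2.1. Mathematical model of a microgrid

***Assumption** 2.1* (Linearized power flow)
Voltages, losses and imported power are given by their leading terms for large $U_0$, as in [1, 4].

***Assumption** 2.2* (Common impedance angle)
There is $\theta\in(0,\pi/2)$ such that $z_e=|z_e|e^{j\theta}$ for every line $e$.

Let $L$ be the Laplacian with weights $1/|z_e|$, with the row and column of node $0$ deleted. Let $s_{\mathcal G}$ and $s_{\mathcal M}$ be the injected complex powers. Define

$$G=L_{\mathcal{GG}}-L_{\mathcal{GM}}L_{\mathcal{MM}}^{-1}L_{\mathcal{MG}},\qquad s=p+jq=s_{\mathcal G}-L_{\mathcal{GM}}L_{\mathcal{MM}}^{-1}s_{\mathcal M}.$$

The matrix $G$ is positive definite with nonpositive off-diagonal entries, and $W=G^{-1}$ is the matrix called $W$ in [1]. Equation (3) of [1] becomes

$$u_{\mathcal G}=U_0\mathbf 1+\zeta/U_0,\qquad \zeta=y+j\phi=e^{j\theta}W\bar s.\tag{1}$$

In particular,

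$$y=W(p\cos\theta+q\sin\theta),\qquad \phi=W(p\sin\theta-q\cos\theta).\tag{2}$$

The linearized value of $|u_l|^2$ is $U_0^2+2y_l$. Hence the voltage limits read $y_{\min}\le y_l(t)\le y_{\max}$, where we take $y_{\min}<0<y_{\max}$. Completing the square shows that the loss term of [1] equals $\|s\|_W^2/U_0^2$ plus a constant.

### 2.2. Mathematical model of a battery

The charging profile $v_l$ of node $l$ must lie in

$$\mathcal B_l=\Big\{v\in\mathbb R^T:\ V^l_{\rm dis}\le v(t)\le V^l_{\rm ch},\ \ 0\le x_l(0)+\frac1{\beta_l}\sum_{i=1}^tv(i)\le1,\ \ t\in\tau\Big\},$$

where $V^l_{\rm dis}<0<V^l_{\rm ch}$, $\beta_l>0$ and $x_l(0)\in[0,1]$. This set contains $0$.

We have $p_l=p_l^{\rm f}-v_l$ and $q_l=q_l^{\rm f}+q_{{\rm in},l}$. Here $q_{{\rm in},l}$ is the inverter's reactive power, and $p_l^{\rm f},q_l^{\rm f}$ collect the forecasts. Choosing $s$ is therefore the same as choosing the variables $(q_{\rm in},v)$ of [1].

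The forecasts of node $l$ involve only its own data and the loads that it can reach through $\mathcal M$. We assume that the node knows them. If the loads in $\mathcal M$ are constant, as in [1, Section 4.2], their contribution follows from one voltage measurement through $\bar s=e^{-j\theta}G\zeta$.

### 2.3. Communication network

As in [1], two nodes of $\mathcal G$ are *neighbors* if they are joined by a path whose interior nodes all lie in $\mathcal M$. For $l\ne i$, the entry $G_{li}$ vanishes unless $l$ and $i$ are neighbors. In one *round*, every node sends a message to its neighbors.

Let $d_l=G_{ll}$, $D=\mathbf d(d)$ and $P=I-D^{-1}G$. The matrix $P$ is entrywise nonnegative, and its eigenvalues are real and less than one. By the Perron–Frobenius theorem, its spectral radius is less than one. Fix an upper bound $\sigma\in(0,1)$ for this radius, known to all nodes. Then

$$(1-\sigma)D\preceq G\preceq(1+\sigma)D,\qquad\text{and we set}\quad \kappa=\frac{1+\sigma}{1-\sigma}.\tag{3}$$

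### 2.4. The MICROGRID CONTROL PROBLEM

Let $f_l:\mathbb R^T\times\mathbb R^T\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex for each $l\in\mathcal G$. With $y$ given by (2), the problem is

$$\min_s\ J(s)=\frac12\|s\|_W^2+\sum_{l\in\mathcal G}f_l(y_l,p_l).\tag{4}$$

After its cost is multiplied by $U_0^2/2$ and constants are dropped, the problem of [1] is the case

$$f_l(y,p)=\begin{cases}-\frac{\delta U_0^2}{2}\sum_{t\in\tau}c(t)p(t),& y\in[y_{\min},y_{\max}]^T,\ \ p_l^{\rm f}-p\in\mathcal B_l,\\ +\infty,&\text{otherwise}.\end{cases}\tag{5}$$

Here $c(t)\ge0$ is the price and $\delta>0$ is its weight. We call (5) *standard data*. General $f_l$ also cover convex degradation costs, curtailment, ramp limits and linear relations between voltage and active power.

## 3. DISTRIBUTED REACTIVE POWER AND STORAGE CONTROL ALGORITHM

The cost in (4) contains the dense matrix $W$, but its optimality conditions contain only the sparse matrix $G$. Put $\omega=je^{-j\theta}=\sin\theta+j\cos\theta$ and $m=q+jp$. Then (1) is equivalent to

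$$m=\omega G\zeta.\tag{6}$$

***Lemma** 3.1* (Circuit form of the optimality conditions)
Problem (4) is feasible and has a unique minimizer $s^\star$. A pair $(\zeta,m)$ satisfying (6) corresponds to $s^\star$ if and only if

$$-(q_l,\phi_l)\in\sin\theta\;\partial f_l(y_l,p_l)\qquad\text{for all }l\in\mathcal G.\tag{7}$$

Moreover, any two pairs satisfying (7), whether or not they satisfy (6), obey $\langle\zeta-\zeta',m-m'\rangle\le0$.

*Proof.* By (2), the map $(p,q)\mapsto(y,p)$ is invertible, with

$$q=(Gy-p\cos\theta)/\sin\theta.\tag{8}$$

Thus $Q(y,p)=\frac12\|s\|_W^2$ is a positive definite quadratic form, and $Q+\sum_lf_l$ has a unique minimizer. The chain rule gives

$$\nabla_yQ=q/\sin\theta,\qquad \nabla_pQ=Wp-Wq\cot\theta=\phi/\sin\theta .$$

This proves (7). Finally,

$$\langle\zeta-\zeta',m-m'\rangle=\langle y-y',q-q'\rangle+\langle p-p',\phi-\phi'\rangle,$$

which is nonpositive because subdifferentials are monotone. □

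For standard data, (7) says that $q_l(t)$ is nonzero only at a voltage limit, and that the phase angle acts as a local correction to the price. The optimum is thus the operating point of a linear circuit (6) terminated by incrementally passive local elements (7).

The algorithm uses the following constants:

$$\nu=\sqrt{1-\sigma^2},\qquad b=\sqrt{1-\nu^2\cos^2\theta},\qquad R=\nu b,\qquad X=\nu^2\cos\theta,$$

$$\Lambda=R+jX,\qquad C=\frac{\sigma\omega}{\bar\Lambda+\omega},\qquad \rho=\frac{\sigma}{b+\nu\sin\theta}.$$

Since $b^2=\sigma^2+\nu^2\sin^2\theta$, we have

$$\rho=e^{-\alpha},\qquad \sinh\alpha=\frac{\nu\sin\theta}{\sigma}=\frac{2\sqrt\kappa\,\sin\theta}{\kappa-1}.\tag{9}$$

---

**Algorithm 1:** The WAVE CONTROL ALGORITHM. Execution for node $l\in\mathcal G$

**Input:** row $l$ of $G$, the function $f_l$, the constants above, and any guess $\zeta_l^{\rm in}\in\mathbb C^T$.

Set $a^0_{\pm,l}=\big(\Lambda-(1\mp\sigma)\omega\big)\zeta^{\rm in}_l$. For $k=0,1,2,\dots$:

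1. Send $a^k_{+,l}-a^k_{-,l}$ to the neighbors and compute
$$r_l^k=\frac{a^k_{+,l}+a^k_{-,l}}2+\frac1{2\sigma}\sum_iP_{li}\big(a^k_{+,i}-a^k_{-,i}\big).$$
2. Let $(y_l^k,p_l^k)$ minimize $\Phi_l^k+\sin\theta\,f_l$, where
$$\Phi^k_l(y,p)=d_l\Big(\frac R2\|y\|^2-\langle y,\operatorname{Re}r_l^k\rangle+\frac1{2R}\Big\|\frac p{d_l}-Xy+\operatorname{Im}r_l^k\Big\|^2\Big).$$
3. Set $\zeta_l^k=y_l^k+\dfrac jR\Big(\dfrac{p_l^k}{d_l}-Xy_l^k+\operatorname{Im}r_l^k\Big)$.
4. Set $a^{k+1}_{\pm,l}=\pm C\big(2R\zeta_l^k-a^k_{\pm,l}\big)$.

**Output:** $s_l^k=p_l^k+jq_l^k$, where $q_l^k=\big((Gy^k)_l-p_l^k\cos\theta\big)/\sin\theta$.

---

The profile $y_l^k$ can travel with the next message. Thus $s^k$ is available after $k+2$ rounds, with at most $3T$ real numbers per message. For standard data, Step 2 is a strongly convex quadratic program in $2T$ local variables.

***Theorem** 3.1* (Convergence rate)
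Let Assumptions 2.1 and 2.2 hold. For all proper closed convex $f_l$, all initial guesses and all $k\ge0$, the output $s^k$ of Algorithm 1 is feasible for (4), and

$$\frac12\|s^k-s^\star\|_W^2\ \le\ J(s^k)-J(s^\star)\ \le\ \frac{10\,\kappa}{\sin^4\theta}\,\rho^{2k}\,\|\zeta^{\rm in}-\zeta^\star\|_G^2 .\tag{10}$$

Here $\zeta^\star$ is the optimal voltage deviation, and $\rho\le\exp(-2\sin\theta/\sqrt\kappa)$.

The proof is given in Appendix B. The constants in (10) depend only on $\sigma$ and $\theta$, and no constraint qualification is needed. For the flat start $\zeta^{\rm in}=0$, the last factor equals $\|s^\star\|_W^2$, so (10) bounds the relative error.

***Remark** 3.1* (A variant with projections only)
One may instead take $\Lambda=R=\nu$ and $X=0$, and replace $\pm C$ by $C_\pm=\frac{\nu-(1\mp\sigma)\omega}{\nu+(1\mp\sigma)\omega}$. For standard data, Step 2 then splits into a clipping of $y_l$ and a Euclidean projection onto $\mathcal B_l$. Since $|C_\pm|^2=\frac{1-\nu\sin\theta}{1+\nu\sin\theta}$, Lemma A.1 gives a convergence factor of at most $e^{-\nu\sin\theta}$. This exponent is asymptotic to $\alpha$ as $\kappa\to\infty$.

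## 4. LOWER BOUNDS ON COMMUNICATION

We now compare Algorithm 1 with every other way of using $k$ rounds.

***Definition** 4.1* (Local algorithms and minimax error)
In a *$k$-round algorithm*, each node $l$ outputs a profile $\hat s_l$. This output is an arbitrary function of the entire network, including its impedances, and of the data $(f_i,\zeta_i^{\rm in})$ of the nodes $i$ within distance $k$ of $l$ in the communication network. For fixed $\sigma$ and $\theta$, define

$$e_k=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac{\|\hat s-s^\star\|_W}{\|\zeta^{\rm in}-\zeta^\star\|_G}.$$

The supremum is over all networks satisfying Assumption 2.2 and (3), all horizons, all proper closed convex $f_l$, and all $\zeta^{\rm in}\ne\zeta^\star$. We write $e_k^{\rm std}$ when only standard data, with fixed limits $y_{\min}<0<y_{\max}$, are allowed.

***Theorem** 4.1* (Optimality of the rate)
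Let $\sigma\in(0,1)$ and $\theta\in(0,\pi/2)$. There are constants $c_1,c_2>0$, depending only on $\sigma$ and $\theta$, such that for all $k\ge2$:

1. $c_1\rho^k\le e_k\le c_2\rho^k$;
2. $c_1\rho^{2k}\le e_k^{\rm std}\le c_2\rho^k$.

Both lower bounds already hold for path networks with $T=1$ and $\mathcal M=\emptyset$.

The proof is given in Appendix C. As $\varepsilon\to0$, the minimax number of rounds for relative error $\varepsilon$ is therefore asymptotic to $\alpha^{-1}\ln(1/\varepsilon)$ for general devices. For the problem of [1], it is asymptotically between one half of that number and that number. For large $\kappa$ we have $\alpha^{-1}\sim\sqrt\kappa/(2\sin\theta)$, so the slowdown on resistive lines cannot be removed by any algorithm.

These are worst-case statements. The hard feeders have length proportional to $k$ and geometrically growing impedances, and a particular network may be easier.

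The next result explains why $f_l$ was not allowed to depend on $q_l$.

***Proposition** 4.1* (No uniform rate with reactive power limits)
Suppose that Definition 4.1 also admits feasible instances in which each node restricts $y_l$, $p_l$ and $q_l$ to closed intervals, possibly single points. Then the minimax error is at least $1/2$ for every $k$.

## 5. LINES WITH DIFFERENT IMPEDANCE ANGLES

We now replace Assumption 2.2 by the requirement that all line angles lie in $[\theta_1,\theta_2]$, where $0<\theta_1<\theta_2<\pi/2$. Let $\mathbf Y=\boldsymbol\Gamma-j\mathbf B$ be the admittance matrix with node $0$ deleted. Summing over the lines gives

$$\boldsymbol\Gamma\succ0,\qquad \tan\theta_1\,\boldsymbol\Gamma\preceq\mathbf B\preceq\tan\theta_2\,\boldsymbol\Gamma .$$

The linearized voltages are $U_0\mathbf 1+\xi/U_0$, where $\mathbf Y\xi=(\bar s_{\mathcal G},\bar s_{\mathcal M})$. The losses are $\|\xi\|^2_{\boldsymbol\Gamma}/U_0^2$.

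Write $\xi=\Pi\zeta+\xi_0$, where

$$\Pi\zeta=(\zeta,\,-\mathbf Y_{\mathcal{MM}}^{-1}\mathbf Y_{\mathcal{MG}}\zeta),\qquad \xi_0=(0,\,\mathbf Y_{\mathcal{MM}}^{-1}\bar s_{\mathcal M}).$$

The Schur complement of $\mathbf Y_{\mathcal{MM}}$ is complex symmetric and equals $\Pi^{\mathsf H}\mathbf Y\Pi$. Writing it as $\Gamma-jB$ with $\Gamma,B$ real, we obtain $\Gamma=\Pi^{\mathsf H}\boldsymbol\Gamma\Pi\succ0$ and $B=\Pi^{\mathsf H}\mathbf B\Pi$. Hence

$$\tan\theta_1\,\Gamma\preceq B\preceq\tan\theta_2\,\Gamma.\tag{11}$$

Both matrices have the sparsity of the communication network, because $\mathbf Y_{\mathcal{MM}}$ is block diagonal over the components of $\mathcal M$.

The equivalent injections are now given by

$$\bar s=\bar s_{\mathcal G}-\mathbf Y_{\mathcal{GM}}\mathbf Y_{\mathcal{MM}}^{-1}\bar s_{\mathcal M}=(\Gamma-jB)\zeta .$$

Let $g=g'+jg''=\Pi^{\mathsf H}\boldsymbol\Gamma\xi_0$. Its entry $g_l$ again involves only the loads that $l$ can reach through $\mathcal M$. Up to a constant, the problem becomes

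$$\min_{\zeta=y+j\phi}\ \frac12\|\zeta\|_\Gamma^2+\langle g,\zeta\rangle+\sum_lf_l(y_l,p_l),\qquad p=\Gamma y+B\phi,\quad q=By-\Gamma\phi.\tag{12}$$

Since $B$ is invertible, $(y,p)$ can serve as coordinates, and (12) has a unique minimizer. Define the primal-dual optimum

$$x^\star=(y^\star,\ \phi^\star-\chi^\star,\ \chi^\star),\qquad \chi^\star=\tan\theta_1\,B^{-1}(\Gamma\phi^\star+g'').$$

***Theorem** 5.1* (Convergence rate with different angles)
Let $D$ now be any positive diagonal matrix, and let $\bar\kappa\ge1$ satisfy $D/\bar\kappa\preceq\Gamma\preceq D$. Put

$$M=\frac1{\sin\theta_1}+5\Big(\frac{\tan\theta_2}{\tan\theta_1}-1\Big).$$

The algorithm of Appendix D uses one round and one local proximal step per iteration. For all proper closed convex $f_l$ and every initial guess $x^{\rm in}$, its outputs satisfy

$$\|s^k-s^\star\|_{D^{-1}}\le c_3\sqrt{\bar\kappa}\,\exp\Big(-\frac{k}{M\sqrt{2\bar\kappa}}\Big)\|x^{\rm in}-x^\star\|_D,$$

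where $c_3$ depends only on $\theta_1$ and $\theta_2$. For standard data, every $s^k$ satisfies the battery constraints.

In this setting the voltage limits are guaranteed only in the limit, and we do not claim that $M$ is optimal.

## 6. CONCLUSIONS AND FUTURE WORK

The linearized scheduling problem of [1] can be solved by a single-loop algorithm with feasible iterates, at an explicit rate that does not depend on the horizon or the devices. This rate is exactly optimal for general convex devices, and its exponent is optimal within a factor of two for standard data. The exact factor for standard data remains open, as do the exact factor for lines with different angles and the extension to the nonlinear power flow equations. No numerical experiments are reported here.

## APPENDIX

## A. AUXILIARY RESULTS

In the first lemma, each node and time slot carries a vector in a fixed Euclidean space. The matrices $D,H_i$ act on the node index and $\Lambda,A_i,C_i$ act on these vectors, so the two families commute. Complex numbers are regarded as real $2\times2$ matrices, for which transposition is conjugation.

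***Lemma** A.1* (Energy decay)
Let $H_i\succeq0$ be finitely many symmetric matrices with $\sum_iH_i=D\succ0$. Suppose that

$$\Lambda+\Lambda^\top=2RI,\quad R>0,\qquad C_i(\Lambda^\top+A_i)=\Lambda-A_i,\qquad\|C_i\|\le\varrho .$$

Let $m^\star=\sum_iH_iA_ix^\star$, and consider sequences such that

$$\Lambda Dx^k-m^k=\sum_iH_ia_i^k,\qquad a_i^{k+1}=C_i(2Rx^k-a_i^k),\tag{13}$$

$$w_k:=-\langle x^k-x^\star,m^k-m^\star\rangle\ge0.$$

Put $a_i^\star=(\Lambda-A_i)x^\star$ and $V_k=\sum_i\|a_i^k-a_i^\star\|_{H_i}^2$. Then $V_k\le\varrho^{2k}V_0$, and

$$w_k\le\frac{V_k}{4R},\qquad\|x^k-x^\star\|_D\le\frac{\sqrt{V_k}}R,\qquad\|m^k-m^\star\|_{D^{-1}}\le\Big(1+\frac{\|\Lambda\|}R\Big)\sqrt{V_k}.$$

*Proof.* The starred quantities satisfy (13), because $2Rx^\star-a_i^\star=(\Lambda^\top+A_i)x^\star$. Let $\Delta$ denote the difference between an iterate at step $k$ and its starred value, and put

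$$z=\sum_iH_i\Delta a_i=\Lambda D\Delta x-\Delta m.$$

Then $\langle\Delta x,z\rangle=R\|\Delta x\|_D^2+w_k$. Consequently,

$$\sum_i\|2R\Delta x-\Delta a_i\|_{H_i}^2=4R^2\|\Delta x\|_D^2-4R\langle\Delta x,z\rangle+V_k=V_k-4Rw_k.$$

The left side is nonnegative, which bounds $w_k$. Since $C_i$ commutes with $H_i^{1/2}$, we also get $V_{k+1}\le\varrho^2V_k$.

By the Cauchy–Schwarz inequality, $\langle u,z\rangle\le\|u\|_D\sqrt{V_k}$ for every $u$. Taking $u=\Delta x$ gives the bound on $\Delta x$. Taking $u=D^{-1}z$ gives $\|z\|_{D^{-1}}\le\sqrt{V_k}$. The bound on $\Delta m=\Lambda D\Delta x-z$ follows. □

***Lemma** A.2* (Properties of the constants)
Let $A_\pm=(1\mp\sigma)\omega$, and define $\alpha_0>0$ by $\cosh\alpha_0=1/\sigma$. Then:

1. $|\Lambda|=\nu$, $|C|=\rho$ and $\pm C(\bar\Lambda+A_\pm)=\Lambda-A_\pm$;
2. $\omega\big(1-\frac\sigma2(C+C^{-1})\big)=jX$;
3. $\sinh\alpha=\sin\theta\sinh\alpha_0$ and $\alpha\ge\alpha_0\sin\theta\ge2\sin\theta/\sqrt\kappa$.

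*Proof.* First, $|\Lambda|^2=\nu^2(b^2+\nu^2\cos^2\theta)=\nu^2$. Since $\Lambda-\bar\Lambda=\nu^2(\omega-\bar\omega)$,

$$(\omega-\Lambda)(\omega+\bar\Lambda)=\omega^2-\nu^2(\omega^2-1)-\nu^2=\sigma^2\omega^2 .$$

Together with the definition of $C$, this gives

$$\sigma\omega C=\omega-\Lambda,\qquad\sigma\omega C^{-1}=\omega+\bar\Lambda.$$

Adding these two identities proves item 2. They also give

$$\pm C(\bar\Lambda+A_\pm)=\pm\sigma\omega-(\omega-\Lambda)=\Lambda-A_\pm .$$

Next,

$$|\bar\Lambda+\omega|^2=1+\nu^2+2\nu b\sin\theta-2\nu^2\cos^2\theta=(b+\nu\sin\theta)^2,$$

so $|C|=\rho$.

For item 3, use (9) and $\sinh\alpha_0=\nu/\sigma$. Convexity gives $\sinh(\alpha_0\sin\theta)\le\sin\theta\sinh\alpha_0$. Finally, $\alpha_0=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge2/\sqrt\kappa$. □

## B. PROOF OF THEOREM 3.1

**Feasibility.** Step 2 gives $f_l(y_l^k,p_l^k)<\infty$. By (8), the injection $s^k$ produces exactly the voltage profile $y^k$. Hence $s^k$ is feasible.

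**Reduction to Lemma A.1.** Let $H_\pm=\frac12D(I\pm P/\sigma)$. These matrices are symmetric, and they are positive semidefinite by (3). They satisfy

$$H_++H_-=D,\qquad(1-\sigma)H_++(1+\sigma)H_-=G.\tag{14}$$

Thus $H_+A_++H_-A_-=\omega G$. Step 1 reads $Dr^k=H_+a_+^k+H_-a_-^k$.

Define $m^k=D(\Lambda\zeta^k-r^k)$. Step 3 gives $\operatorname{Im}m^k=p^k$, and differentiation gives

$$\nabla\Phi_l^k(y_l^k,p_l^k)=(\operatorname{Re}m_l^k,\ \operatorname{Im}\zeta_l^k).$$

The optimality condition of Step 2 therefore says that the pair $(\zeta^k,m^k)$ satisfies (7). By Lemma 3.1, $w_k\ge0$. By Lemma A.2, we may apply Lemma A.1 with $x=\zeta$, $C_\pm=\pm C$ and $\varrho=\rho$.

The numbers $\Lambda$ and $A_\pm$ lie in the first quadrant, so

$$|\Lambda-A_\pm|^2\le\nu^2+(1\mp\sigma)^2=2(1\mp\sigma).$$

By (14), $V_0\le2\|\zeta^{\rm in}-\zeta^\star\|_G^2$. Hence

$$V_k\le2\rho^{2k}\|\zeta^{\rm in}-\zeta^\star\|_G^2.\tag{15}$$

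**Error in the injections.** We have $R\ge\nu\sin\theta$ and $|\Lambda|/R=1/b\le1/\sin\theta$. Lemma A.1 and (3) then give

$$\|\Delta y\|_G\le\frac{\sqrt{\kappa V_k}}{\sin\theta},\qquad\|\Delta p\|_W\le\frac{2\sqrt{\kappa V_k}}{\sin\theta}.$$

By (8),

$$\sin^2\theta\,\|\Delta s\|_W^2=\|\Delta p\|_W^2+\|\Delta y\|_G^2-2\cos\theta\,\langle\Delta y,\Delta p\rangle\le\big(\|\Delta p\|_W+\|\Delta y\|_G\big)^2.$$

Therefore $\|\Delta s\|_W^2\le9\kappa V_k/\sin^4\theta$.

**Error in the cost.** Write $z=(y,p)$ and $f=\sum_lf_l$. Let $\gamma^k\in\partial f(z^k)$ and $\gamma^\star=-\nabla Q(z^\star)\in\partial f(z^\star)$ be the subgradients given by (7). Since $Q$ is quadratic,

$$J(s^k)-J(s^\star)=\tfrac12\|\Delta s\|_W^2+\big[f(z^k)-f(z^\star)-\langle\gamma^\star,\Delta z\rangle\big].$$

By convexity, the bracket lies between $0$ and $\langle\gamma^k-\gamma^\star,\Delta z\rangle=w_k/\sin\theta$. Moreover,

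$$\frac{w_k}{\sin\theta}\le\frac{V_k}{4\nu\sin^2\theta}\le\frac{\kappa V_k}{4\sin^4\theta}.$$

So $J(s^k)-J(s^\star)\le5\kappa V_k/\sin^4\theta$, and (15) proves (10). The bound on $\rho$ is item 3 of Lemma A.2. □

## C. PROOFS OF THEOREM 4.1 AND PROPOSITION 4.1

The upper bounds follow from (10), applied to $s^{k-2}$. For the lower bounds, let $T=1$ and $\mathcal M=\emptyset$.

### C.1. The network

Consider the path $0,1,\dots,n$. Put $h_l=\sinh((n+1-l)\alpha_0)$ for $0\le l\le n+1$. Give line $(l-1,l)$ the angle $\theta$ and the admittance modulus $\frac\sigma2h_{l-1}h_l$. Since $h_{l-1}+h_{l+1}=2h_l/\sigma$ and $h_{n+1}=0$,

$$d_l=h_l^2,\qquad G=\mathbf d(h)\Big(I-\frac\sigma2\mathsf A\Big)\mathbf d(h),$$

where $\mathsf A$ is the adjacency matrix of the path $1,\dots,n$. As $\|\mathsf A\|\le2$, condition (3) holds.

Given $z\in\mathbb C^n$, set $z_0=z_{n+1}=0$ and define

$$\dot\zeta_l=\dot y_l+j\dot\phi_l=\frac{z_l}{h_l},\qquad\dot m_l=\dot q_l+j\dot p_l=(\omega G\dot\zeta)_l=h_l\,\omega\Big(z_l-\frac\sigma2(z_{l-1}+z_{l+1})\Big).\tag{16}$$

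Suppose that two instances differ only in $f_1$ and $f_n$, and that their optimal voltages are $\zeta^\circ\pm\epsilon\dot\zeta$ with $\epsilon>0$. Give both the guess $\zeta^{\rm in}=\zeta^\circ$.

A node $l$ at distance more than $k$ from both $1$ and $n$ has the same output in the two instances. In one of them its error is therefore at least $\epsilon|\dot m_l|$. By (3), $W\succeq D^{-1}/2$ and $\|\dot\zeta\|_G\le\sqrt2\|z\|$. Every $k$-round algorithm thus has relative error at least

$$\frac{|\dot m_l|}{2h_l\|z\|}\tag{17}$$

on one of the two instances.

### C.2. General convex devices

Take $n=2k+3$ and $z_l=C^l$. By item 2 of Lemma A.2, $\dot m_l=jXd_l\dot\zeta_l$ for $1<l<n$. That is,

$$\dot p_l=Xd_l\dot y_l,\qquad\dot q_l=-Xd_l\dot\phi_l.$$

For these $l$, let $f_l$ be the indicator of the line $\{p=Xd_ly\}$. The point $(\dot y_l,\dot p_l)$ lies on this line, and $(\dot q_l,\dot\phi_l)$ is normal to it. For $l\in\{1,n\}$, let $f_l$ be the indicator of the point $\pm(\dot y_l,\dot p_l)$, with the sign of the instance.

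By Lemma 3.1, the optimal voltages are $\pm\dot\zeta$. We apply (17) at $l=k+2$ and use $\|z\|\le\rho/\sqrt{1-\rho^2}$. This gives

$$e_k\ge\tfrac12X\sqrt{1-\rho^2}\;\rho^{k+1},$$

which proves part 1.

### C.3. Standard data

Here the perturbation is carried by nodes that alternately hold their voltage at a limit and have an unsaturated battery.

**The perturbation.** Fix an integer $\ell\ge1$, and define $\gamma>0$ by

$$\sinh\gamma=\tan\theta\,\cosh(\ell\alpha_0).$$

Let $N=\lfloor k/\ell\rfloor+1$ and $n=1+2N\ell$. Mark the nodes $l_i=1+i\ell$ for $0\le i\le2N$. Call $l_i$ a *voltage node* if $i$ is even, and a *storage node* if $i$ is odd. Set

$$z_{l_i}=j\,(je^{-\gamma})^i,\qquad z_{l_i+t}=\frac{\sinh((\ell-t)\alpha_0)\,z_{l_i}+\sinh(t\alpha_0)\,z_{l_{i+1}}}{\sinh(\ell\alpha_0)}\quad(0<t<\ell).$$

The interpolant satisfies $z_{l-1}+z_{l+1}=2z_l/\sigma$ at unmarked nodes, so $\dot m_l=0$ there. At a marked node $l\notin\{1,n\}$, the addition formula for $\sinh$ and the identity $\sigma\sinh\alpha_0=\nu$ give

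$$z_l-\frac\sigma2(z_{l-1}+z_{l+1})=\frac{\nu}{\sinh(\ell\alpha_0)}\Big(\cosh(\ell\alpha_0)z_l-\frac{z_{l-\ell}+z_{l+\ell}}2\Big).$$

Here $\frac12(z_{l-\ell}+z_{l+\ell})=-j\sinh\gamma\;z_l$. The last bracket therefore equals $\cosh(\ell\alpha_0)\,e^{j\theta}z_l/\cos\theta$, and

$$\dot m_l=j\,\frac{\nu\coth(\ell\alpha_0)}{\cos\theta}\,h_lz_l.\tag{18}$$

Since $z_l$ is imaginary at voltage nodes and real at storage nodes, we conclude that:

- at voltage nodes, $\dot y_l=0$, and also $\dot p_l=0$ unless $l\in\{1,n\}$;
- at storage nodes, $\dot q_l=\dot\phi_l=0$;
- at unmarked nodes, $\dot p_l=\dot q_l=0$.

**The two instances.** Take the price $c=0$. Take identical batteries with $\mathcal B_l=[-1,1]$, which holds for rate limits $\pm1$, $x_l(0)=1/2$ and $\beta_l=2$.

Let $q^\circ$ equal $\eta>0$ at voltage nodes and $0$ elsewhere, and let $\psi=Wq^\circ$. Define

$$y_l^\circ=\begin{cases}y_{\min}&\text{at voltage nodes},\\ \psi_l/\sin\theta&\text{at storage nodes},\\ y_{\min}/2&\text{at unmarked nodes},\end{cases}\qquad\phi^\circ=\frac{y^\circ\sin\theta-\psi}{\cos\theta}.$$

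With $\zeta^\circ=y^\circ+j\phi^\circ$, we have $\operatorname{Re}(\omega G\zeta^\circ)=G\psi=q^\circ$. Put $p^\circ=\operatorname{Im}(\omega G\zeta^\circ)$.

For small $\eta$, the voltage $y_l^\circ$ is strictly within its limits except at voltage nodes. Also, $\phi_l^\circ=0$ at storage nodes, and $\phi_l^\circ<0$ at all other nodes.

Choose the forecasts

$$p_l^{\rm f}=p_l^\circ\ \text{ at storage nodes},\qquad p_l^{\rm f}=p_l^\circ\pm\epsilon\dot p_l-1\ \text{ at all other nodes}.$$

The two instances differ only at nodes $1$ and $n$. For small $\epsilon>0$, the point $\zeta^\circ\pm\epsilon\dot\zeta$ has the following properties in the corresponding instance:

- at voltage nodes, $y_l=y_{\min}$ and $q_l>0$;
- at all other nodes, $y_l$ is strictly within its limits and $q_l=0$;
- at storage nodes, $p_l$ is strictly within its limits and $\phi_l=0$;
- at all other nodes, $p_l$ is at its upper limit $p_l^{\rm f}+1$ and $\phi_l<0$.

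These properties imply (7), so the two points are optimal.

**The bound.** Node $l_N$ is at distance $N\ell>k$ from both ends. The interpolation weights sum to at most one, so $\|z\|^2\le\ell/(1-e^{-2\gamma})$. By (17), (18) and $N\le k/\ell+1$,

$$e_k^{\rm std}\ge\frac{\nu e^{-\gamma}}2\sqrt{\frac{1-e^{-2\gamma}}\ell}\;e^{-k\gamma/\ell}.\tag{19}$$

It remains to choose $\ell$, depending only on $\sigma$ and $\theta$, so that $\gamma/\ell\le2\alpha$.

If $\sin\theta>1/2$, then $2\alpha>\alpha_0$ by Lemma A.2. Since $\gamma/\ell\to\alpha_0$ as $\ell\to\infty$, any sufficiently large $\ell$ works.

If $\sin\theta\le1/2$, then $\tan\theta\le2\sin\theta/\sqrt3$. We claim that some $\ell$ satisfies

$$\cosh(\ell\alpha_0)\le\sqrt3\,\ell\sinh\alpha_0 .$$

If $\alpha_0\ge0.8$, take $\ell=1$, since $\coth0.8<1.51$. Otherwise, take $\ell$ with $\ell\alpha_0\in[0.8,1.6]$. On this interval $\cosh x\le\sqrt3\,x$, by convexity and the endpoint bounds $\cosh0.8<1.34$ and $\cosh1.6<2.58$. As $\alpha_0\le\sinh\alpha_0$, the claim follows. For this $\ell$,

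$$\sinh\gamma\le2\ell\sin\theta\sinh\alpha_0=2\ell\sinh\alpha\le\sinh(2\ell\alpha).$$

Hence (19) proves part 2. □

### C.4. Proof of Proposition 4.1

Use the same network with $n=2k+2$. Let $z_l=0$ for odd $l$ and $z_l=(-1)^{l/2}$ for even $l$. Set $\tilde y_l=z_l/h_l$ and $\tilde p=G\tilde y/\cos\theta$. Then $\tilde p_l=0$ for odd $l\ge3$, and $|\tilde p_l|=h_l/\cos\theta$ for even $l$.

Impose $q_l=0$ at every node. At odd nodes, also impose $y_l=0$ and $p_l=\pm\tilde p_l$. The two instances differ only at node $1$. The equations $Gy=p\cos\theta$ at the odd nodes determine $y_2,y_4,\dots,y_n$ in turn. Hence the only feasible point is $s^\star=\pm\tilde p$.

For $\zeta^{\rm in}=0$, we have

$$\|\zeta^{\rm in}-\zeta^\star\|_G^2=\frac{\|\tilde y\|_G^2}{\cos^2\theta}=\frac n{2\cos^2\theta}.$$

At least $n/4$ even nodes are at distance more than $k$ from node $1$, and their outputs agree in the two instances. Averaged over the two instances, $\|\hat s-s^\star\|_{D^{-1}}^2$ is therefore at least $n/(4\cos^2\theta)$. Since $W\succeq D^{-1}/2$, one of the instances has relative error at least $1/2$. □

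## D. PROOF OF THEOREM 5.1

**Optimality conditions.** Regard the smooth part of (12) as a function of $(y,p)$. Its gradient is $(\lambda,\eta)$, where

$$B\eta=\Gamma\phi+g'',\qquad\lambda=\Gamma y+g'-\Gamma\eta.\tag{20}$$

The minimizer satisfies $-(\lambda_l,\eta_l)\in\partial f_l(y_l,p_l)$ for all $l$.

Put $t=\tan\theta_1$, $\epsilon=\tan\theta_2/t-1>0$ and $E=B/t-\Gamma$. By (11), $0\preceq E\preceq\epsilon\Gamma$. Define

$$x=(y,\psi,\chi)=(y,\ \phi-t\eta,\ t\eta),\qquad m=(\lambda-g',\ -g'',\ p/t+g'').\tag{21}$$

Equations (20) and $p=\Gamma y+B\phi$ give $m^\star=(\Gamma K_0+EK_1)x^\star$, where the matrices

$$K_0=\begin{bmatrix}1&0&-1/t\\0&1&0\\1/t&0&1\end{bmatrix},\qquad K_1=\begin{bmatrix}0&0&0\\0&0&-1\\0&1&2\end{bmatrix}$$

act on the three components of $x$. Indeed, the first row is the formula for $\lambda$. The second row is $\Gamma\phi-B\eta=-g''$. The third row is $p/t=\Gamma y/t+(\Gamma+E)\phi$ minus the second row.

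The symmetric part of $K_0$ is $I$, and that of $K_1$ is positive semidefinite. Also, $\|K_0\|=1/\sin\theta_1$ and $\|K_1\|=1+\sqrt2$.

**Splitting.** Let $\mu=1/(2\bar\kappa)$, and define

$$H_1=\frac E{2\epsilon},\qquad H_2=\Gamma-\mu D-H_1,\qquad H_3=(1+\mu)D-\Gamma,$$

$$A_1=(1+\mu)K_0+2\epsilon K_1,\qquad A_2=(1+\mu)K_0,\qquad A_3=\mu K_0.$$

Both $H_1$ and $\mu D$ are at most $\Gamma/2$, so every $H_i$ is positive semidefinite. Direct summation gives $\sum_iH_i=D$ and $\sum_iH_iA_i=\Gamma K_0+EK_1$.

With $\mu_1=\mu_2=1+\mu$ and $\mu_3=\mu$, we have $\langle z,A_iz\rangle\ge\mu_i\|z\|^2$ and $\|A_i\|\le M\mu_i$. Take

$$R=M\sqrt{\mu(1+\mu)},\qquad\Lambda=RI,\qquad C_i=(RI-A_i)(RI+A_i)^{-1}.$$

For $z\ne0$, the ratio $\|(RI-A_i)z\|^2/\|(RI+A_i)z\|^2$ equals $(1-\vartheta)/(1+\vartheta)\le e^{-2\vartheta}$, where

$$\vartheta=\frac{2R\langle z,A_iz\rangle}{R^2\|z\|^2+\|A_iz\|^2}\ge\frac{2R\mu_i}{R^2+M^2\mu_i^2}=\frac{\sqrt{2\bar\kappa+1}}{M(\bar\kappa+1)}\ge\frac1{M\sqrt{2\bar\kappa}}.$$

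Hence $\|C_i\|\le\varrho:=\exp\big(-1/(M\sqrt{2\bar\kappa})\big)$.

**The algorithm.** Start from $a_i^0=(RI-A_i)x^{\rm in}$. In iteration $k$, one round gives node $l$ its entry $(r_1,r_2,r_3)$ of $\sum_iH_ia_i^k$. With $d_l=D_{ll}$, the node computes

$$(y_l^k,p_l^k)=\operatorname*{argmin}_{y,p}\ f_l(y,p)+\frac{\|Rd_ly+g_l'-r_1\|^2+\|p/t+g_l''+r_3\|^2}{2Rd_l},$$

$$\psi_l^k=\frac{r_2-g_l''}{Rd_l},\qquad\chi_l^k=\frac{p_l^k/t+g_l''+r_3}{Rd_l}.$$

It then sets $x_l^k=(y_l^k,\psi_l^k,\chi_l^k)$ and $a_{i,l}^{k+1}=C_i(2Rx_l^k-a_{i,l}^k)$. The outputs are $p^k$ and $q^k=By^k-\Gamma(\psi^k+\chi^k)$, and the latter is computed during the next round. For standard data, $p^k$ satisfies the battery constraints by construction.

**Convergence.** Set $\lambda_l^k=Rd_ly_l^k+g_l'-r_1$ and $\eta_l^k=\chi_l^k/t$, and define $m^k$ by (21). Then (13) holds. The optimality condition of the local step is $-(\lambda_l^k,\eta_l^k)\in\partial f_l(y_l^k,p_l^k)$. Therefore

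$$w_k=-\langle\Delta y,\Delta\lambda\rangle-\langle\Delta p,\Delta\eta\rangle\ge0,$$

and Lemma A.1 applies.

Since $\|RI-A_i\|\le3M$, we have $\sqrt{V_k}\le3M\varrho^k\|x^{\rm in}-x^\star\|_D$. Using $\Gamma\preceq D$ and $B\preceq\tan\theta_2\,D$, the bounds of Lemma A.1 give

$$\|\Delta p\|_{D^{-1}}\le2t\sqrt{V_k},\qquad\|\Delta q\|_{D^{-1}}\le(\tan\theta_2+\sqrt2)\frac{\sqrt{V_k}}R .$$

As $1/R\le\sqrt{2\bar\kappa}/M$, the theorem follows. □
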